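# How many predictors should decide "when to update"?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "Update by Disagreement" algorithm trains two randomly initialized predictors, using only the examples on which they disagree. Two predictors can agree on a wrong answer, so we ask how many are needed. The difficulty is that the predictors select their own training data, and therefore do not stay independent. For least-squares update rules with Gaussian initialization, we prove that the votes of $k$ predictors represent those of an infinite committee for about $k^2$ updates, in any dimension and with any labels. This is tight up to logarithmic factors. For interpolating predictors in dimension $d$, it yields a threshold at about $\sqrt d$ predictors: above it the committee learns every distribution that a linear function fits exactly, and below it all predictors can be stuck forever at 40% error.

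## 1 Introduction

Agreement between independently initialized models is often taken as a sign that their prediction can be trusted. Malach and Shalev-Shwartz [1] turned this into a method for learning from noisy labels. They keep two predictors, and update only on examples that the two classify differently. Unlike query-by-committee [2, 3], the method draws its predictors once and never resamples them.

They also found a distribution on which two perceptrons agree on a wrong label for about a quarter of the instances, and never correct it [1, Lemma 1]. An obvious remedy is to keep $k$ predictors and to update whenever they are not unanimous. On that distribution the expected error drops to $2^{-k}$, which suggests that a handful of predictors is enough.

Here is an informal reason to doubt this. An example is typically selected because one member deviates from the others. On the selected examples, each member therefore has a bias of order $1/k$, in the same direction for all members. Fitting these examples transfers the bias to other instances. After $T$ updates the biases can add up to $T/k$, while the random differences between members add up only to $\sqrt T$. Once $T$ exceeds $k^2$, the whole committee may drift together.

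We therefore study two questions: 1. for how long does the committee vote like freshly initialized predictors trained on the same examples? and 2. how large must it be in order to learn every distribution? We answer both for update rules whose output is affine in a Gaussian initialization. These include gradient descent on the squared loss for linear models, kernel methods, and infinitely wide networks in the kernel regime [4].

For the first question, the informal calculation turns out to give the worst case. We prove that $\tilde O(\sqrt T)$ members suffice for $T$ updates, whatever the examples and the dimension, and that this cannot be improved beyond logarithms. Standard arguments need a number of members linear in $T$ or in the dimension. For the second question, we show that for interpolating predictors in dimension $d$ the answer is $\tilde\Theta(\sqrt d)$. We also give a guarantee for gradient descent under instance-dependent label noise.

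## 2 Related Work

Committees of differently initialized learners have long been used to select examples [5]. The analysis of query-by-committee in [3] relies on fresh samples, so the dependence between members does not arise there. Three other lines of work address such dependence.

The closest is ensemble sampling for linear bandits [6]. [7] shows that $O(d\log N)$ perturbed ridge regressors remain diverse for $N$ rounds, and that $d/2$ of them can suffer linear regret. [8] studies smaller ensembles. Both analyses take a union bound over a net of the sphere, which costs a factor of $d$. In our setting, uniform convergence over halfspaces has the same cost, and a union bound over the possible sets of update rounds costs $T\log N$.

In adaptive data analysis, $k$ samples can answer about $k^2$ queries if the answers are protected by noise [9, 10] or by subsampling [11]. The unanimity test is deterministic, and Lemma 2 below shows that in general it offers no such protection. Our lower bound adds up many small biases, as do the attacks in [12, 13]. Here the learner does this to itself, on i.i.d. data.

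In communication complexity, [14] proves that finding an approximate null vector of $d-1$ Gaussian vectors in $\mathbb R^d$ takes $\Omega(d^2)$ bits of one-way communication. Our Theorem 2 concerns fully interactive protocols with one vector per player, in any dimension. Its proof perturbs a direction inside a PAC-Bayes inequality, a device due to Audibert and Catoni [15], see also [16]. We take the perturbation to be complex and control it by hypercontractivity [17, 18]. We are not aware of an earlier use of this combination.

## 3 Method

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Member $i$ is initialized from a *seed* $g_i\sim\gamma$. The seeds are independent of each other and of the examples. A member votes $+1$ if its real-valued score is nonnegative, and $-1$ otherwise. The case $k=2$ of Algorithm 1 is the algorithm of [1] with batch size one.

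> **Algorithm 1: Update by Disagreement with $k$ members**
>
> **input:** an update rule $U$, and predictors $h_1,\dots,h_k$ initialized from $g_1,\dots,g_k$
>
> **for** $t=1,\dots,N$:
> - receive $(x_t,\tilde y_t)$
> - **if** the votes on $x_t$ are not all equal, set $h_i\leftarrow U(h_i,(x_t,\tilde y_t))$ for every $i$

We call the rule *affine* if a predictor with seed $g$ has score $c_t+\langle a_t,g\rangle$ on $x_t$, where $c_t$ and $a_t$ depend only on the examples and on which earlier rounds were updates. Our two main examples are linear predictors initialized at $Kg$, for a scale $K>0$:

- **SGD:** $w\leftarrow w+\eta(\tilde y_t-\langle w,x_t\rangle)x_t$.
- **Interpolation:** among the minimizers of the squared loss on the selected examples, $w$ is the one closest to $Kg$. This is the result of running gradient descent to convergence.

Momentum, mini-batches and perturbed ridge regression also give affine rules. So does the perceptron step of [1], although there $a_t=Kx_t$ does not depend on the selection.

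Let $\hat p_t$ be the fraction of members that vote $+1$ in round $t$. We compare it with
$$p_t=\gamma\{g: c_t+\langle a_t,g\rangle\ge0\},$$
the probability that a fresh predictor, trained on the examples selected by the committee, votes $+1$.

## 4 Theoretical analysis

Throughout, $k\ge2$, $\alpha,\delta\in(0,1/2)$, and $C$ denotes a sufficiently large absolute constant. We begin with the first question.

**Theorem 1.** *Run Algorithm 1 with an affine rule on any sequence of $N$ examples. Let $T\ge1$ and $L=\log(Nk/\delta)$, and suppose that*
$$k\ge\alpha^{-C}L\,(\sqrt T+L).$$
*Then, with probability at least $1-\delta$, we have $|\hat p_t-p_t|\le\alpha$ in every round that is preceded by fewer than $T$ updates.*

We derive this from a statement about communication. A *protocol* is a finite binary tree. Each internal node asks whether $g_i\in A$, for some member $i$ and Borel set $A$, and the answer determines the next node. Every node also carries a halfspace, which may be open, closed or empty.

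**Theorem 2.** *Consider a protocol with at most $e^B$ leaves and at most $n$ nodes on each path from the root. Let $L=\log(nk/\delta)$, and suppose that $k\ge\alpha^{-C}(\sqrt{BL}+L^2)$. Then, with probability at least $1-\delta$, the halfspace $H$ of every visited node satisfies*
$$\Big|\tfrac1k\,\#\{i:g_i\in H\}-\gamma(H)\Big|\le\alpha .$$

For example, in any dimension, $k$ players need $\Omega(k^2/\log k)$ bits to announce a unit vector $u$ with $\langle g_i,u\rangle\ge-1$ for all $i$.

**Proof of Theorem 1.** Let $H_t$ be the halfspace of seeds whose vote in round $t$ differs from that of the seed $0$. Then $\gamma(H_t)\le1/2$.

We simulate the algorithm by a protocol. In round $t$ it computes $H_t$ from its own record of updates, attaches $H_t$ to the current node, and asks the members in turn whether $g_i\in H_t$. At the first positive answer it records an update and ends the round. It stops after $N$ rounds or $T$ updates. A leaf is determined by the rounds and members of the positive answers, so we may take $B=T\log(Nk+1)$ and $n=Nk+1$.

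On the event of Theorem 2, each $H_t$ contains at most a fraction $1/2+\alpha<1$ of the seeds. A positive answer therefore occurs exactly when the votes are not unanimous. By induction on $t$, the simulation agrees with the algorithm, and the claim follows. ∎

To prove Theorem 2 we extend characteristic functions to complex arguments. Write $\iota=\sqrt{-1}$ and $z\cdot z'=\sum_jz_jz'_j$. For a set $R$ of positive measure, define the entire function
$$F_R(z)=\frac1{\gamma(R)}\int_R e^{\,z\cdot g-z\cdot z/2}\,d\gamma(g),\qquad z\in\mathbb C^D .$$
If $\omega\in\mathbb R^D$ has norm $r$, then $e^{-r^2/2}F_R(\iota\omega)$ is the characteristic function of $\gamma(\cdot\mid R)$ at $\omega$. The next lemma, proved in Appendix A, says that a complex perturbation preserves this value on average, with moments that do not depend on $D$.

**Lemma 1.** *Let $\beta\ge p\ge1$, and let the real and imaginary parts of the coordinates of $\zeta\in\mathbb C^D$ be independent $N(0,\frac1{2\beta})$ variables. If $\|\omega\|=r$, then $\mathbb E F_R(\iota\omega+\zeta)=F_R(\iota\omega)$ and*
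$$\big\|e^{-r^2/2}F_R(\iota\omega+\zeta)\big\|_{L^p}\le\exp\Big(\frac p\beta\Big(\frac{r^2}2+\log\frac1{\gamma(R)}\Big)\Big).$$

**Proof of Theorem 2.** Note that $L\ge\log4$ and $k\ge2^C$. Set
$$\epsilon=\frac{\alpha^4}{10^5},\quad r_0=\frac{32}{\alpha^2},\quad B'=B+L,\quad b=\frac{B'}{\epsilon k},\quad p=3L,\quad \beta=p\Big(\frac{r_0^2}2+b+L\Big).$$
The hypothesis gives $L^2\le\alpha^Ck$ and $BL\le\alpha^{2C}k^2$. Hence, for large $C$,
$$\beta r_0^2+5L\le\epsilon^2k. \tag{1}$$

*Step 1: removing unlikely answers.* The seed tuples that lead to a node form a product set $R_1\times\dots\times R_k$. We prune the tree from the root down. If an answer has conditional probability below $e^{-L}$ in the tree pruned so far, we delete its subtree, and the node passes to the other child without asking. The pruned and original protocols visit the same nodes, except with probability $ne^{-L}$. From now on we use the pruned protocol.

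Given the current node, the seeds are independent, with laws $\nu_i=\gamma(\cdot\mid R_i)$. Write $\bar\nu=\frac1k\sum_i\nu_i$. Except with probability $e^{-L}$, the run ends at a leaf of probability at least $e^{-B'}$. Every visited node then satisfies
$$\sum_i\log\frac1{\gamma(R_i)}\le B'. \tag{2}$$

*Step 2: a product martingale.* Fix $r\in[0,r_0]$ and $\sigma\in\{\pm1,\pm\iota\}$. For each $z\in\mathbb C^D$, the quantity $W_i(z)=e^{-r^2/2}F_{R_i}(z)$ is a martingale along the run. It starts at $e^{-r^2/2}$ and changes only when member $i$ is asked.

Let $\widetilde W_i(z)$ be this martingale, frozen just before the first question for which either answer would give $|W_i(z)|>e^2$. Freezing is decided before the answer is seen, so
$$X_i(z)=\operatorname{Re}\Big[\sigma\big(\widetilde W_i(z)-e^{-r^2/2}\big)\Big]$$
is a martingale that starts at $0$ and satisfies $|X_i(z)|\le9$. Only one member answers at a time, so $\prod_i(1+\epsilon X_i(z))$ is a positive martingale of mean $1$. With $\zeta$ as in Lemma 1, the same is true of
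$$Y=\mathbb E_\zeta\prod_i\big(1+\epsilon X_i(\zeta)\big).$$

Let $r$ range over the multiples of $\epsilon/(B'+3)$ in $[0,r_0]$. This grid has at most $k^3$ points. By the maximal inequality for nonnegative martingales, except with probability $e^{-L}$, we have $Y\le4k^3e^L\le e^{5L}$ for all these $r$, all $\sigma$, and all visited nodes.

*Step 3: all directions at once.* Fix a node at which this bound and Equation 2 hold, and any $\omega$ whose norm $r$ lies in the grid. The relative entropy of the law of $\iota\omega+\zeta$ with respect to that of $\zeta$ is $\beta r^2$. The Donsker–Varadhan inequality gives
$$\mathbb E_\zeta\sum_i\log\big(1+\epsilon X_i(\iota\omega+\zeta)\big)\le\beta r^2+\log Y .$$
Using Equation 1 and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\frac1k\sum_i\mathbb E_\zeta X_i(\iota\omega+\zeta)\le82\epsilon. \tag{3}$$

We next undo the freezing. Call member $i$ *light* if $\gamma(R_i)\ge e^{-b}$. For a light member, every earlier question split its set into two parts of measure at least $e^{-b-L}$. For each such part, and for $R_i$ itself, the norm in Lemma 1 is at most $e$. By Markov's inequality, the probability over $\zeta$ that $\widetilde W_i(\iota\omega+\zeta)$ has been frozen is at most $2ne^{-p}\le k^{-2}$. The identity in Lemma 1 and the Cauchy–Schwarz inequality now give
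$$\big|\mathbb E_\zeta\widetilde W_i(\iota\omega+\zeta)-W_i(\iota\omega)\big|\le(e^2+e)/k .$$
By Equation 2, at most $\epsilon k$ members are not light. For them, the left side is at most $9$.

The characteristic function of $\bar\nu$ is $\psi(\omega)=\frac1k\sum_iW_i(\iota\omega)$. Equation 3 therefore yields $\operatorname{Re}[\sigma(\psi(\omega)-e^{-r^2/2})]\le100\epsilon$ for all four values of $\sigma$.

To pass to other radii, let $u$ be a unit vector. Jensen's inequality and Equation 2 give
$$\mathbb E_{\nu_i}|\langle g,u\rangle|\le\log\mathbb E_{\nu_i}e^{|\langle g,u\rangle|}\le B'+2 .$$
Thus $r\mapsto\psi(ru)-e^{-r^2/2}$ is $(B'+3)$-Lipschitz, and
$$\big|\psi(\omega)-e^{-\|\omega\|^2/2}\big|\le150\epsilon\qquad\text{whenever }\|\omega\|\le r_0. \tag{4}$$

*Step 4: halfspaces.* Let $H=\{g:\langle g,u\rangle\in J\}$, where $u$ is a unit vector and $J$ is a half-line. Let $I$ be the interval of points in $[-2/\alpha,2/\alpha]$ whose $\alpha/4$-neighborhood lies in $J$. Let $\phi$ be the convolution of $1_I$ with the uniform density on $[-\alpha/4,\alpha/4]$. Then
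$$0\le\phi\le1_J,\qquad|\hat\phi(\xi)|\le\min\Big\{\frac4\alpha,\frac8{\alpha\xi^2}\Big\}.$$
Moreover, $\phi=1$ on $J$, except within $\alpha/2$ of its endpoint and where $|x|>2/\alpha-\alpha/4$. The bound $\varphi\le0.4$ and Chebyshev's inequality give $\mathbb E_\gamma\phi(\langle g,u\rangle)\ge\gamma(H)-0.35\alpha$. By Fourier inversion and Equation 4,
$$\big|\mathbb E_{\bar\nu}\phi(\langle g,u\rangle)-\mathbb E_\gamma\phi(\langle g,u\rangle)\big|\le\frac1{2\pi}\Big(\frac{1200\,r_0\epsilon}{\alpha}+\frac{32}{\alpha r_0}\Big)\le\frac\alpha4 .$$
Hence $\bar\nu(H)\ge\gamma(H)-0.6\alpha$. Applying this to the complement as well, $|\bar\nu(H)-\gamma(H)|\le0.6\alpha$ for every halfspace.

Finally, given a node, its halfspace $H$ is fixed and the seeds are independent. By Hoeffding's inequality, the fraction of seeds in $H$ is within $0.4\alpha$ of $\bar\nu(H)$, except with probability $2e^{-0.32\alpha^2k}\le2e^{-L}$. Summing over the $n$ depths, the total failure probability is at most $(3n+2)e^{-L}\le\delta$. ∎

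We turn to the second question. Errors made in disagreement trigger an update, so the danger lies in unanimous errors. Theorem 1 excludes these whenever a fresh predictor has a constant chance of being right. The remaining results are proved in Appendix A. In the corollaries, $L=\log(Nk/\delta)$.

**Corollary 1.** *Suppose that $x_t\in\mathbb R^d$ and $\tilde y_t=\langle w^*,x_t\rangle\in\{\pm1\}$ for all $t$. Use the interpolation rule with $K\ge\|w^*\|$ and $k\ge CL(\sqrt d+L)$. With probability at least $1-\delta$, there are at most $d$ rounds in which any member errs.*

The next corollary allows each label to be flipped with an instance-dependent probability of at most $\mu<1/2$. It does not involve the dimension.

**Corollary 2.** *Suppose that the examples are i.i.d., with $\|x\|\le1$, $\mathbb E[\tilde y\mid x]=\langle w^*,x\rangle$ and $|\langle w^*,x\rangle|\ge1-2\mu$. Count errors against the clean label $\operatorname{sign}\langle w^*,x\rangle$. Use SGD with $\eta=(1-2\mu)\sqrt{\delta/(4N)}$, $K\ge\|w^*\|$ and $k\ge CL(\sqrt N+L)$. With probability at least $1-2\delta$, the committee is never unanimously wrong, and a predictor initialized at zero and trained on the selected examples makes at most $8\|w^*\|^2\sqrt{N/\delta}\,/(1-2\mu)^3$ errors.*

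The square root in Corollary 1 is necessary, even for i.i.d. examples.

**Theorem 3.** *For every sufficiently large $k$ there are $d=O(k^2\log^{3/2}k)$, a unit vector $w^*\in\mathbb R^d$, and a finitely supported distribution with labels $\langle w^*,x\rangle\in\{\pm1\}$, such that the following holds for the interpolation rule with $K=1$. With probability at least $0.9$, every member has error at least $0.4$ at all times after round $2d$.*

For bounded $k$, the example of [1, Lemma 1] already keeps the error away from zero. So, for sample sizes polynomial in $d$, the committee size needed for vanishing error on all exactly fitted distributions is $\tilde\Theta(\sqrt d)$.

Theorem 3 also shows that Theorem 1 is tight up to logarithms. Its run makes at most $d=\tilde O(k^2)$ updates, and a fresh predictor is right with probability at least $1/2$ on the points where all members are wrong.

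Lastly, Theorem 1 does not extend to arbitrary update rules.

**Lemma 2.** *There is a non-affine rule for which, with probability at least $1-2^{1-k}$, some round $t=O(k\log k)$ has $\hat p_t=1$, while a fresh predictor votes $+1$ with probability at most $0.01$.*

## 5 Discussion

A committee that is drawn once and then selects its own data eventually becomes biased. For affine rules, $k$ members last for $\tilde\Theta(k^2)$ updates in the worst case. The required committee is much larger than the example of [1] suggests, and quadratically smaller than the usual uniform convergence arguments require.

Several questions remain. First, our accuracy guarantees assume a well-specified linear model, which is stronger than separability. Second, the distribution in Theorem 3 contains points of very different norms, and smaller committees may reach small error on well-scaled data. Third, Theorem 1 and Lemma 2 leave open the right exponent for the logistic loss and for networks that learn features.

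# Supplementary Material

## A Proofs

**Proof of Lemma 1.** We use two published inequalities.

- Nelson [17]: if $f\in L^2(\gamma)$ has coefficients $f_J$ in the orthonormal Hermite basis and $\rho\in[0,1]$, then $\sum_J\rho^{2|J|}|f_J|^2\le\|f\|_{1+\rho^2}^2$. This holds for complex $f$ too, since the Ornstein–Uhlenbeck operator is positive.
- Janson [18]: if $G$ is entire and $p\ge1$, then $\|G(\zeta)\|_{2p}\le\|G(\sqrt p\,\zeta)\|_2$.

Let $f(g)=e^{\iota\omega\cdot g}1_R(g)/\gamma(R)$. The generating function of the Hermite polynomials gives
$$G(z):=\int f(g)\,e^{z\cdot g-z\cdot z/2}\,d\gamma(g)=\sum_Jf_J\frac{z^J}{\sqrt{J!}} .$$
Expanding the exponent in the definition of $F_R$ shows that
$$e^{-r^2/2}F_R(\iota\omega+\zeta)=e^{-\iota\omega\cdot\zeta}\,G(\zeta).$$
Put $\rho^2=p/\beta$. The monomials $(\sqrt p\,\zeta)^J$ are orthogonal, with second moments $J!\,\rho^{2|J|}$. The two inequalities therefore give
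$$\|G(\zeta)\|_{2p}\le\Big(\sum_J\rho^{2|J|}|f_J|^2\Big)^{1/2}\le\|f\|_{1+\rho^2}\le\gamma(R)^{-p/\beta}.$$
Also, $|e^{-\iota\omega\cdot\zeta}|=e^{\omega\cdot\operatorname{Im}\zeta}$ has $L^{2p}$ norm $e^{pr^2/(2\beta)}$. Hölder's inequality proves the bound.

For the identity, note that $e^{\iota\vartheta}\zeta$ has the law of $\zeta$. Average over $\vartheta\in[0,2\pi]$ and use the mean value property of the entire function $\xi\mapsto F_R(\iota\omega+\xi\zeta)$. ∎

**Proof of Corollary 1.** Let $P$ project onto the orthogonal complement of the selected instances. The predictor with seed $g$ is $w^*+P(Kg-w^*)$. Disagreement requires $Px_t\ne0$, so there are at most $d$ updates.

Since $K\ge\|w^*\|$, this predictor is right whenever $\tilde y_t\langle g,Px_t\rangle\ge\|Px_t\|$. For a fresh seed this has probability at least $\Phi(-1)>0.15$. Theorem 1, with $\alpha=0.1$ and $T=d+1$, shows that some member is right in every round. Hence every round with an error is an update. ∎

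**Proof of Corollary 2.** Write $\Delta=1-2\mu$. The predictor with seed $g$ is $w^*+M_t(Kg-w^*)+q_t$, where $M_1=I$ and $q_1=0$. At an update,
$$M_{t+1}=(I-\eta x_tx_t^\top)M_t,\qquad q_{t+1}=(I-\eta x_tx_t^\top)q_t+\eta(\tilde y_t-\langle w^*,x_t\rangle)x_t .$$
The decision to update does not depend on $\tilde y_t$, so the last term has conditional mean zero and second moment at most $\eta^2$. Thus $\|q_t\|^2+\eta^2(N+1-t)$ is a nonnegative supermartingale. It follows that $\|q_t\|\le\Delta/2$ for all $t$, except with probability $4\eta^2N/\Delta^2=\delta$. Assume this event, and the event of Theorem 1 with $\alpha=0.1$ and $T=N$.

Let $y_t$ be the clean label. A predictor is right whenever $y_t\langle g,M_t^\top x_t\rangle\ge\|M_t^\top x_t\|$, so as before some member is right in every round. In a unanimous round, a fresh predictor is then right with probability at least $0.9$. Hence the predictor with seed $0$ is right too.

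So that predictor errs only in update rounds, and only if $|\langle M_tw^*,x_t\rangle|\ge\Delta/2$. Each such round decreases the nonincreasing quantity $\|M_tw^*\|^2$ by at least $\eta\Delta^2/4$. There are therefore at most $4\|w^*\|^2/(\eta\Delta^2)$ such rounds. ∎

**Proof of Theorem 3.** One group of points will bias all members along a single direction. A second, heavier group keeps the committee in disagreement until this has happened, and then depends only on the biased direction.

*Parameters.* Define $s$ by $\Phi(-s)=1/k$. For large $k$ we have $\log k\le s^2\le2\log k$ and $\varphi(s)\ge s/k$. Set
$$\lambda=\varphi(s)\Big(1-\frac1k\Big)^{k-1}\ge\frac{s}{3k},\qquad\kappa=\frac1{100k},\qquad n=\lceil20000k^2s\rceil,\qquad\theta=\frac{5s}{\lambda n}.$$
Then $10s\theta\le\kappa$ and $\theta^2n\le1$. Let $m=\lceil2000\,n\log n\rceil+1$, $M=1000m^2$ and $d=2+n+m$.

*The distribution.* Take orthonormal vectors $e_0,v,f_1,\dots,f_n$, and an orthogonal copy of $\mathbb R^m$ containing the vectors $z_j=(1,j,\dots,j^{m-1})$ for $1\le j\le M$. Any $m$ of the $z_j$ are linearly independent. For a small $\varepsilon>0$, the distribution is uniform within each of three groups:

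- the *anchor* $e_0$, with mass $0.1$;
- the *tilting points* $e_0+(f_l+\theta v)/s$, for $l\le n$, with total mass $0.001$;
- the *bulk points* $e_0\pm\varepsilon^{-2}(z_j+\varepsilon j^mv)$, for $j\le M$, with total mass $0.899$.

Let $w^*=e_0$, so that all labels are $+1$. (Multiplying each example and its label by a random sign balances the classes without changing the run.)

*A good event.* The joint law of the seeds and of the groups, indices and signs of the examples does not depend on $\varepsilon$. Number the tilting points in order of first appearance, and define
$$\xi_{il}=\langle g_i,f_l\rangle,\qquad I_l=1\{\exists i:\xi_{il}<-s\},\qquad J_l=1\{\exists i:|\xi_{il}+s|\le\kappa\}.$$
For each of the first $m$ bulk draws, let $z_j^\perp$ be the component of its vector $z_j$ orthogonal to those of the earlier bulk draws. Consider the following conditions.

1. The anchor appears before any tilting point. All tilting points appear before the $m$-th bulk draw. The first $m$ bulk draws have distinct indices and occur within $2m$ rounds.
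2. For $u=e_0$, for each $u=f_l$, and for each of the $m$ vectors $u=z_j^\perp$, the numbers $\langle g_i,u\rangle$ include a positive and a negative one. Also, $|\langle g_i,v\rangle|\le2s-1$ for all $i$.
3. For all $i$ and all $n'\le n$,
$$\Big|\sum_{l\le n'}(\xi_{il}I_l+\lambda)\Big|\le\frac{\lambda n}4\qquad\text{and}\qquad\sum_{l\le n}|\xi_{il}|J_l\le\frac{\lambda n}4 .$$

Condition 1 fails with probability at most $\frac1{101}+\frac1n+\frac{m^2}{2M}+o(1)$. Given Condition 1, Condition 2 fails with probability at most $d\,2^{1-k}+2ke^{-(2s-1)^2/2}=o(1)$.

For Condition 3, we have $\mathbb E[\xi_{il}I_l]=-\mathbb E[\xi_{il}(1-I_l)]=-\lambda$, and for large $k$,
$$\mathbb E\big[|\xi_{il}|J_l\big]\le\big((k-1)\sqrt{2/\pi}+s+\kappa\big)\cdot2\kappa\,\varphi(s-\kappa)\le\lambda/8 .$$
The summands are independent over $l$ and bounded in absolute value by $|\xi_{il}|$ before centering, so they are uniformly sub-Gaussian. Since $\lambda^2n\ge s^3$, Condition 3 fails with probability at most $3kn\,e^{-\Omega(s^3)}=o(1)$.

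For large $k$, all three conditions thus hold with probability above $0.95$. We show that each such outcome satisfies the conclusion for all sufficiently small $\varepsilon$. Some fixed $\varepsilon$ then works with probability at least $0.9$.

*Until the anchor appears.* Only bulk points are drawn in this phase. After multiplication by $\varepsilon^2$, their interpolation constraints tend, as $\varepsilon\to0$, to the independent constraints $\langle w,z_j\rangle=0$. By induction, $\varepsilon^2$ times the score of member $i$ on the next bulk point tends to $\pm\langle g_i,z_j^\perp\rangle$. Its score on the anchor tends to $\langle g_i,e_0\rangle$. By Condition 2, all these points are selected when $\varepsilon$ is small.

*The scores afterwards.* Let $S$ and $Q$ be the index sets of the selected tilting and bulk points, and suppose that $|Q|\le m$. Let $\pi_Q$ be the vector in the span of $\{z_j:j\in Q\}$ with $\langle\pi_Q,z_j\rangle=j^m$ for $j\in Q$. Set
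$$h=v-\theta\sum_{l\in S}f_l-\varepsilon\pi_Q,\qquad\rho_i=\frac{\langle g_i,h\rangle}{\|h\|^2}.$$
Take $\varepsilon$ so small that $\varepsilon\|\pi_Q\|\le1$ and $\varepsilon|\langle g_i,\pi_Q\rangle|\le1$ for all $i$ and all such $Q$. Then $1\le\|h\|^2\le3$.

The orthogonal complement of the selected instances is the orthogonal sum of three spaces: the line through $h$, the span of $\{f_l:l\notin S\}$, and the complement of $\{z_j:j\in Q\}$ in $\mathbb R^m$. Let $P_Q$ project onto the third. Member $i$ equals $e_0$ plus the projection of $g_i$ onto the whole sum. Its score on a tilting point with $l\notin S$ is therefore
$$1+(\xi_{il}+\theta\rho_i)/s, \tag{5}$$
and its score on a bulk point is
$$1\pm\Big(\varepsilon^{-2}\langle g_i,P_Qz_j\rangle+\varepsilon^{-1}\rho_i\big(j^m-\langle\pi_Q,z_j\rangle\big)\Big). \tag{6}$$

*The common bias.* We show by induction that $|\rho_i|\le10s$ for all $i$, as long as $|Q|\le m$. If this held in all earlier rounds since the anchor, then $|\theta\rho_i|\le\kappa$ in those rounds. By Equation 5 and Condition 2, a tilting point with $J_l=0$ is then selected at its first appearance if $I_l=1$, and is never selected otherwise. When $n'$ tilting points have appeared, Condition 3 gives
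$$\Big|\sum_{l\in S}\xi_{il}+\lambda n'\Big|\le\frac{\lambda n}2 .$$
Since $\theta\lambda n=5s$, we get $|\langle g_i,h\rangle|\le2s+7.5s$, which completes the induction.

Once $n'=n$, the same estimate gives $\langle g_i,h\rangle\ge2.5s-2s$. From then on, $\rho_i\ge s/6$ for every member.

*The bulk.* Since the $\rho_i$ are bounded, Equation 6 and Condition 2 show that the first $m$ bulk draws are all selected when $\varepsilon$ is small. At that point $|Q|=m$, $P_Q=0$ and $n'=n$. The expression $j^m-\langle\pi_Q,z_j\rangle$ is a monic polynomial in $j$ of degree $m$ that vanishes on $Q$. Equation 6 thus becomes
$$1\pm\varepsilon^{-1}\rho_i\prod_{j'\in Q}(j-j').$$
For $j\in Q$, all scores equal $1$. For $j\notin Q$, the product is a nonzero integer. If $\varepsilon<s/6$, all members then vote $+1$ on one of the two bulk points with index $j$, and all vote $-1$ on the other.

No bulk point is ever selected again, so $Q$ stays fixed and these estimates hold forever. After round $2m$, every member has error at least $0.899\,(M-m)/(2M)\ge0.4$. ∎

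**Proof of Lemma 2.** Apply $\Phi$ to the first coordinate, so that the seeds become uniform on $[0,1]$. A rule can test a dyadic interval by letting each member vote $-1$ exactly when its seed lies in that interval. Except with probability $2^{1-k}$, both halves of $[0,1]$ contain a seed. In that case, a test of a proper dyadic subinterval causes an update exactly when the interval contains a seed.

Bisect the nonempty intervals for $\lceil\log_2(100k)\rceil$ levels, using at most $2k$ tests per level. The record of updates then determines a set of measure at most $0.01$ that contains all the seeds. In the next round, let a predictor vote $+1$ exactly when its seed lies in this set. ∎
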